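# LinkZO: Ternary Zeroth-Order Optimization of Low-Rank Convex Losses, with a Conditional Information–Computation Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) fine-tuning is thought to scale to large models because the curvature of the loss is confined to few directions. With ternary forward passes, however, the loss is evaluated only on $\{-1,0,1\}^d$, so finite differences cannot be made small, and their errors add up over all $d$ weights. We ask whether low rank removes the resulting error floor. We consider convex losses whose Hessian is bounded by a matrix $H$ of rank $r$ with diagonal entries at most $h$. We propose LinkZO, a randomized method that does not know $H$. For any $\gamma\in(0,1]$, it uses $d^{O(1/\gamma)}$ exact evaluations at ternary points to find ternary weights within $O_\gamma(h\,r^{4+\gamma}\log^9 d)$ of the minimum over $[-1,1]^d$. LinkZO needs few forward passes, but it runs an exhaustive search between them. We show that a superpolynomial cost is unavoidable under the learning-with-errors assumption: for every fixed $\epsilon\in(0,1/2)$, no polynomial-time ternary ZO method guarantees error $h\,d^{1/2-\epsilon}$, even if $r\le d^\epsilon$ and $H$ is given. When $H$ is given, polynomial time suffices for error $O(hr^2\sqrt{d\log d})$ from loss values, and for error $O(hr)$ from gradients at ternary points.

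## 1 Introduction

Ternary language models (Ma et al., 2024) make inference affordable on small devices. Zeroth-order (ZO) optimization is a natural way to adapt them, since it needs only forward passes. For full-precision models, Malladi et al. (2023) explain the success of ZO fine-tuning by bounding the Hessian with a matrix of low effective rank. That rank then replaces the number of parameters in the convergence rate.

TerMeZO (Sifaou et al., 2026) carries this approach to ternary models and keeps every forward pass ternary. Its analysis bounds the gradient of a smoothed objective, up to a residual that grows with the number of active weights. This leaves a basic question open. Does low rank still protect ZO optimization from the dimension when only ternary weights can be evaluated and deployed?

The difficulty appears already at rank one. For even $d$, let
$$F(x)=\frac h2\Big(\sum_i x_i\Big)^2+\frac h4\sum_i(-1)^ix_i .$$
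Changing any one weight of the origin increases the loss, yet the origin is $hd/4$ above the optimum. A quadratic loss can be recovered by interpolation. For a general smooth convex loss, a one-step difference gives each partial derivative only to within $h/2$, and there are $d$ such errors.

In this work, we answer the question for convex losses with a low-rank Hessian bound. The answer depends on whether one counts forward passes or computation.

The main contributions are the following:

- We propose LinkZO, which reaches excess loss $O_\gamma(h\,r^{4+\gamma}\log^9d)$ with polynomially many ternary forward passes and unrestricted computation (Theorem 1). It does not know the curved directions, and it needs no strong convexity, incoherence, or higher-order smoothness.
- We prove that, under the learning-with-errors (LWE) assumption, polynomial-time ternary ZO methods cannot guarantee excess loss $h\,d^{1/2-\epsilon}$, even for rank at most $d^\epsilon$ and a known Hessian bound (Theorem 2).
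- For a known Hessian bound, we show that $\sqrt d$ is attainable in polynomial time, up to a factor $r^2\sqrt{\log d}$, and that gradients remove the dependence on $d$ (Proposition 1).

## 2 Background and Related Work

**Error Floors in Quantized Training.** Guarantees for training on a grid typically contain a floor that grows with the dimension (Li et al., 2017; Xu et al., 2026). Shu and Zhu (2026) study how quantization distorts ZO queries. Low rank is known to help when more than loss values is available. The rounding of Beck and Fiala (1981) preserves $r$ given linear forms while leaving only $r$ fractional coordinates. Chee et al. (2025) apply discrepancy methods to low-rank gradients. Gradient descent with stochastic rounding reaches a rank-dependent error on certain quadratics (arXiv:2612.06845).

**Black-Box Optimization over the Integers.** Larson et al. (2019) minimize convex functions that can be evaluated only at integer points, with complete enumeration in the worst case. Closest to our setting, Hunkenschröder et al. (2023) and Dadush et al. (2023) exactly minimize low-dimensional functions of many integer variables. They assume an integer matrix with bounded entries, take time exponential in the rank, and use gradients when the matrix is unknown. Methods that recover hidden directions from values (Fornasier et al., 2012) rely on small real perturbations. We know of no earlier polynomial-query guarantee from ternary values whose error is polynomial in $r$ and $\log d$.

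**Tools.** We use the approximately convex minimization of Belloni et al. (2015) as a subroutine. Our analysis draws on random restrictions (Linial et al., 1993), color coding (Alon et al., 1995), the entropic proof of Chang's inequality (Impagliazzo et al., 2014), and eluder arguments (Russo and Van Roy, 2013). Adversarial evaluation errors are known to be amplified by a factor $\sqrt d$ (Singer and Vondrák, 2015; Lattimore et al., 2020), and periodic functions have been used to derive lattice-based hardness of learning (Song et al., 2021). Our lower bound combines these two ideas inside a loss that is exactly convex and exactly evaluated.

Table 1 summarizes the results.

**Table 1:** Worst-case excess loss under Assumption 1 with polynomially many queries.

| Method | Values only | $H$ unknown | Polynomial time | Excess loss divided by $h$ |
|---|---|---|---|---|
| Greedy single-weight search | ✓ | ✓ | ✓ | $\Omega(d)$, even for $r=1$ |
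| Proposition 1(a) | ✗ | ✗ | ✓ | $O(r)$ |
| Proposition 1(b) | ✓ | ✗ | ✓ | $O(r^2\sqrt{d\log d})$ |
| Any method, under LWE | ✓ | either | ✓ | above $d^{1/2-\epsilon}$ for rank bound $d^\epsilon$ |
| **LinkZO** | ✓ | ✓ | ✗ | $O_\gamma(r^{4+\gamma}\log^9d)$ |

## 3 LinkZO

**Ternary ZO Optimization.** Let $F:\mathbb R^d\to\mathbb R$ be the loss as a function of the trainable weights, with all scales fixed. A *ternary ZO algorithm* adaptively queries the exact value of $F$ at points of $\{-1,0,1\}^d$ and outputs one such point $x$. Its excess loss is $F(x)-F^*$, where $F^*=\min_{[-1,1]^d}F$.

**Assumption 1 (Low-rank curvature).** $F$ is convex. There is a positive semidefinite matrix $H$, of rank at most $r$ and with $H_{ii}\le h$ for all $i$, such that $\frac12x^\top Hx-F(x)$ is convex.

For twice differentiable $F$, this says that $0\preceq\nabla^2F\preceq H$. Writing $H=A^\top A$ with $A\in\mathbb R^{r\times d}$, we have
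$$F(x)=F(0)+\langle c,x\rangle+f(Ax),\tag{1}$$
where $f$ is convex with a $1$-Lipschitz gradient, $f(0)=0$, and $\nabla f(0)=0$ (Appendix B.1).

If an integer vector $k$ has $Ak\approx0$, then a finite difference along $k$ is almost free of error. By the pigeonhole principle, such vectors exist on any set of $\Theta(r\log d)$ coordinates. However, $A$ is unknown, and trying all candidates would take $d^{\Theta(r)}$ queries. LinkZO tests all candidates from one polynomial-size sample.

**Dithered Prediction.** LinkZO sets aside a small *pool* $J\subset[d]$ and optimizes the remaining coordinates $R=[d]\setminus J$. The pool is split at random into small *blocks* $B_1,\dots,B_T$ and a *dither set* $G$. The block coordinates rest at random signs $\sigma$. For $w\in\mathbb R^{[d]\setminus G}$, the dithered loss is
$$\Psi(w)=\mathbb E\,F(w,\xi_G),\qquad \xi_G\text{ uniform on }\{-1,0,1\}^G.\tag{2}$$
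For a block $B$, draw $\xi^1,\dots,\xi^M$ uniformly from $\{-1,0,1\}^{B\cup G}$. For ternary $w$, define
$$\widetilde\Psi_B(w)=\frac1M\sum_{m=1}^MF\big(w_{[d]\setminus(B\cup G)},\xi^m\big)\sum_{\substack{S\subseteq B\\|S|\le D}}\ \prod_{j\in S}\big(3\cdot\mathbf 1\{\xi^m_j=w_j\}-1\big).\tag{3}$$
The queries in (3) do not depend on $w_B$, so $M$ forward passes predict the loss for all $3^{|B|}$ settings of the block. Without the restriction $|S|\le D$, the estimator is unbiased but has exponentially large weights. The main technical step is to show that low rank makes the truncation accurate at every $w$ simultaneously.

**Links.** Call a vector $v$ supported on $B$ *inward* if $v_j\in\{0,-\sigma_j\}$ for all $j\in B$. A *link* for $i\in R$ consists of two inward vectors $v^+,v^-$ with disjoint supports and two slopes $s^+,s^-\in[-3d^2,3d^2]$. It defines three directions,
$$k^+=e_i+v^+,\qquad k^-=-e_i+v^-,\qquad k^0=k^++k^-,$$
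with slopes $s(k^\pm)=s^\pm$ and $s(k^0)=s^++s^-$. A link is a conjecture that $\Psi$ is affine, with these slopes, along these directions.

Let $w$ be a sign vector with $w_B=\sigma_B$. The *tested directions* at $w$ are $k^0$ and the one of $k^\pm$ that moves $w_i$ toward zero. Along both, $w+k$ and $w+2k$ are ternary. The *residual* of the link at $w$ is
$$\max_{k\text{ tested}}\ \max_{\lambda\in\{1,2\}}\big|\widetilde\Psi_B(w+\lambda k)-\widetilde\Psi_B(w)-\lambda s(k)\big|.\tag{4}$$
Three almost collinear values of a smooth convex function almost determine its derivative. A small residual therefore certifies a linear equation for the true gradient.

**LinkZO.** Given a link for every $i\in R$, let $P$ be the matrix with columns $v_i^+$, and define the convex function
$$V(y)=\min\{\Psi(\sigma,z):z\in[-1,1]^R,\ Pz=y\},\qquad y\in K=P[-1,1]^R.\tag{5}$$
If the links are correct, then (5) is a linear program with cost vector $(s_i^+)$, and it remains to minimize $V$ in at most $|B|$ dimensions. LinkZO does this while checking the links at every point it uses.

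A failed check yields *witnesses*. The links are then rebuilt in a fresh block so as to agree with all witnesses. If some coordinate has no such link, it joins the pool and the procedure restarts. Finally, the pool coordinates are set by one round of finite differences. Appendix A gives the pseudo-code.

## 4 Convergence Analysis

**Theorem 1.** *Let $\gamma\in(0,1]$, $d\ge2$ and $r\ge1$, and let Assumption 1 hold. Given only $d,r,h,\gamma$, LinkZO makes at most $d^{C/\gamma}$ value queries at ternary points. With probability at least $1-1/d$, it returns $x\in\{-1,0,1\}^d$ with*
$$F(x)\le\min_{z\in[-1,1]^d}F(z)+C_\gamma\,h\,r^{4+\gamma}\log^9d.$$
*Here $C$ is an absolute constant and $C_\gamma$ depends only on $\gamma$. Computation between queries is unrestricted.*

The proof is in Appendix B. We add three remarks:

- The exponent in the query bound does not depend on $r$. The guarantee concerns the loss of the deployed ternary weights, compared with the best real-valued weights in the cube.
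- Polynomial dependence on $r$ is necessary. For $F(x)=\frac h2\sum_{i\le r}(x_i-\frac12)^2$, every ternary point has excess loss at least $hr/8$. We do not claim that the exponent $4$ is optimal.
- A weight in $\{-m,\dots,m\}$ is a sum of $m$ ternary weights. The theorem therefore applies to such grids with $d$ replaced by $md$.

## 5 Computational Analysis

LinkZO finds its links by exhaustive search. This amounts to finding short integer relations, a task that underlies lattice cryptography. We now show that the connection cannot be avoided by a different algorithm.

**Assumption 2 (LWE with polynomial modulus).** Let $\chi$ be the Gaussian law of variance $m$, rounded to the integers. For all polynomially bounded $d=d(m)$ and primes $q=q(m)\ge m$, no randomized polynomial-time algorithm distinguishes the following two samples with constant advantage. One is $d$ uniform elements of $\mathbb Z_q^{m+1}$. The other is $(u_i,\langle u_i,\theta_0\rangle+\beta_i)_{i\le d}$, with $u_i$ uniform in $\mathbb Z_q^m$, $\theta_0\sim\chi^m$ and $\beta_i\sim\chi$, all independent.

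This standard assumption follows from the worst-case quantum hardness of approximating the shortest vector problem within every polynomial factor (Regev, 2009; Applebaum et al., 2009). Below, $H$ is rational, and a polynomial-time algorithm may read any polynomial number of bits of each answer.

**Theorem 2.** *Let Assumption 2 hold and fix $\epsilon\in(0,1/2)$. No randomized polynomial-time ternary ZO algorithm achieves excess loss at most $h\,d^{1/2-\epsilon}$, with probability at least $2/3$, on every loss that satisfies Assumption 1 with $r\le d^\epsilon$. This holds even if $H$ is part of the input.*

In the proof (Appendix C), the matrix $A$ encrypts a descent direction. A small periodic term in $f$ cancels the slope in that direction at every ternary point that an efficient algorithm can find. The algorithm sees only a least-squares loss.

The next result follows from standard tools (Appendix D).

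**Proposition 1.** *Let Assumption 1 hold, with $d\ge2$, $r\ge1$ and $H$ given. In polynomial time:*

*(a) value and gradient queries at ternary points give expected excess loss at most $h(r/4+1)$;*

*(b) value queries at ternary points give excess loss $O(hr^2\sqrt{d\log d})$ with probability at least $2/3$.*

Thus, for known $H$ whose rank is an arbitrarily small power of $d$, and under LWE, the best exponent of $d$ for polynomial-time ternary ZO methods is $1/2$. Either gradients or unrestricted computation reduce it to zero.

## 6 Conclusion

**Summary.** For convex losses with a rank-$r$ Hessian bound, polynomially many ternary forward passes contain enough information to reach an error polynomial in $r$ and $\log d$. Under LWE, this information cannot be used in polynomial time. Gradients face no such obstacle when the Hessian bound is known.

**Limitations.** LinkZO is a query-complexity result and is not practical in time or memory. We assume convexity, exact values, fixed scales, and exact low rank, which is stronger than low effective rank. Theorem 2 is a worst-case statement and does not assert that losses of trained networks are hard.

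**Perspectives.** It remains open to find the optimal power of $r$ in Theorem 1, to allow a decaying spectral tail, and to match the exponent $1/2$ in polynomial time when $H$ is unknown.

## References

- N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM*, 1995.
- B. Applebaum, D. Cash, C. Peikert, A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. *CRYPTO*, 2009.
- J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 1981.
- A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. *COLT*, 2015.
- J. Chee et al. DiscQuant: a quantization method for neural networks inspired by discrepancy theory. *COLT*, 2025.
- D. Dadush, A. Léonard, L. Rohwedder, J. Verschae. Optimizing low dimensional functions over the integers. arXiv:2303.02474, 2023.
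- D. Dubhashi, D. Ranjan. Balls and bins: a study in negative dependence. *Random Struct. Algorithms*, 1998.
- M. Fornasier, K. Schnass, J. Vybíral. Learning functions of few arbitrary linear parameters in high dimensions. *Found. Comput. Math.*, 2012.
- C. Hunkenschröder, S. Pokutta, R. Weismantel. Minimizing a low-dimensional convex function over a high-dimensional cube. *SIAM J. Optim.*, 2023.
- R. Impagliazzo, C. Moore, A. Russell. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 2014.
- J. Larson, S. Leyffer, P. Palkar, S. Wild. A method for convex black-box integer global optimization. arXiv:1903.11366, 2019.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- H. Li et al. Training quantized nets: a deeper understanding. *NeurIPS*, 2017.
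- N. Linial, Y. Mansour, N. Nisan. Constant depth circuits, Fourier transform, and learnability. *J. ACM*, 1993.
- S. Ma et al. The era of 1-bit LLMs. arXiv:2402.17764, 2024.
- S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.
- On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives. arXiv:2612.06845, 2026.
- O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 2009.
- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- Y. Shu, Z. Zhu. Compander-aligned query geometry for quantized zeroth-order optimization. arXiv:2605.10673, 2026.
- H. Sifaou, P. Katti, B. Rajendran, O. Simeone. TerMeZO: ternary sparse zeroth-order optimization for fine-tuning BitNet models at the edge. arXiv:2609.33548, 2026.
- Y. Singer, J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*, 2015.
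- M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.
- S.-A. Xu, H. Li, J. Ma, Y. Cui. Beyond shadow weights: quantization-aware training as quantized-endpoint descent. arXiv:2609.21834, 2026.

## Appendix A. LinkZO Algorithm: Pseudo-code

The loss is first normalized as in Appendix B.1, where the parameters are also defined.

**Algorithm 1: LinkZO**

1. Set $J=\emptyset$.
2. *Start a trial.* Independently place each $j\in J$ in one of $B_1,\dots,B_T$, with probability $2Lp$ each, and otherwise in $G$. Draw uniform signs $\sigma$ on $J\setminus G$. Set the witness list to $\mathcal W=\emptyset$.
3. For *rounds* $t=1,\dots,T$, with $B=B_t$ and one fresh sample for (3):
   - (a) For each $i\in R$, find a link with residual at most $3\eta$ at every point of $\mathcal W$. If some $i$ has none, add that $i$ to $J$ and go to step 2.
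   - (b) Run the algorithm of Lemma 1 on $K$, with $\delta=N+2$ and failure probability $d^{-4}$. Call Evaluate on each of its queries and on its output.
   - (c) If no call interrupts the round, let $\hat x$ minimize $\widetilde\Psi_B(\sigma,\cdot)$ over the support used in the last call, and go to step 4.
4. *Release the pool.* Let $w=(\sigma,0_G,\hat x)$. For each $j\in J$, estimate $\partial_jF(w)$ by a feasible one-step difference $\hat g_j$. Then set all these coordinates to $-\operatorname{sign}(\hat g_j)$ and return the result.

The algorithm stops with an arbitrary output if $|J|>N$ or if all $T$ rounds of a trial are interrupted.

**Evaluate$(y)$.** Use a fixed rule for each choice below.

1. Take a vertex $z$ of $\{z\in[-1,1]^R:Pz=y\}$ that minimizes $\sum_is_i^+z_i$. It has at most $|B|\le N$ coordinates in $(-1,1)$.
2. Take a distribution on $x\in\{\pm1\}^R$ with mean $z$, uncorrelated coordinates, and at most $N^2+1$ support points. One exists by Carathéodory's theorem, applied to the first two moments of independent rounding.
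3. Check every link at every $w=(\sigma,x)$ in the support. If a residual exceeds $\eta'$ in a direction $k$, add $w$ and $w+2k$ to $\mathcal W$ and *interrupt* the round. Otherwise return $\mathbb E\,\widetilde\Psi_B(\sigma,x)$.

A witness from round $t$ is a sign vector that agrees with $\sigma$ on every block other than $B_t$. Its residuals are therefore defined in all later rounds.

## Appendix B. Proof of Theorem 1

### B.1 Normalization and Parameters

Scale $F$ so that $h=1$. The columns $a_i$ of $A$ then have norm at most one. With $c=\nabla F(0)$, the convex function $F(x)-F(0)-\langle c,x\rangle$ lies between $0$ and $\frac12\|Ax\|^2$. It vanishes on $\ker A$, so it is constant along every translate of $\ker A$. This gives (1).

A one-step difference estimates $\partial_iF$ within $1/2$, and $|\partial_iF(x)-c_i|\le d$ on the cube. If $|F(e_i)-F(0)|>d+1$, then $\partial_iF$ has a known constant sign. We fix such coordinates at their optimal endpoints and replace them by dummy coordinates. Applying (1) again and subtracting a constant, we may assume that
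$$F(0)=0,\qquad\|c\|_\infty\le3d,\qquad |F|\le4d^2\ \text{on the cube}.$$

Set
$$\eta=d^{-20},\quad\eta'=d^{-6},\quad\tau=d^{-400/\gamma},\quad n=\lceil r\log(1+d/\tau)\rceil,\quad L=\lceil6\log_2d\rceil,\quad T=53r,$$
$$p=\frac{1}{(210L)^2\,n^{1+\gamma/2}},\quad N=\Big\lceil\frac{8n}p\Big\rceil,\quad D=\Big\lceil\frac{120\log d}{\gamma\log n}\Big\rceil,\quad\kappa=(2N+1)^D,\quad M=d^{50}\kappa^2.$$

We will prove excess loss $O(N^2)=O_\gamma(r^{4+\gamma}\log^9d)$. Every point has excess loss at most $8d^2$, so we may assume that $N<d$ and that $d$ is large in terms of $\gamma$. Then $L,T\le n\le N$, $2LTp\le\frac12$, and $2N+1\le n^5$. In particular, $\kappa\le d^{605/\gamma}$.

**Notation.** The vector $Z$ is uniform in the unit ball of $\mathbb R^r$ and independent of everything else. We write $\operatorname{ent}$ for differential entropy and $\mathrm I$ for mutual information. If $\|X\|\le d$, comparing volumes gives
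$$\mathrm I(X;X+\tau Z)=\operatorname{ent}(X+\tau Z)-\operatorname{ent}(\tau Z)\le n.\tag{6}$$

**Lemma 1 (Belloni et al., 2015).** *Let $K\subset\mathbb R^b$ be a linear image of a cube, let $V:K\to[-V_0,V_0]$ be convex, and let $|\widetilde V-V|\le\delta$ on $K$. There is a randomized algorithm that evaluates $\widetilde V$ at $\mathrm{poly}(b,V_0/\delta,\log(1/\beta))$ points of $K$ and, with probability at least $1-\beta$, returns $y$ with $V(y)\le\min_KV+O(b\delta)$. Its running time is polynomial in these quantities and in the description of $K$.*

The cited result gives expected error $O(b\delta)$ for a Lipschitz function on a well-rounded body. To obtain this form, pass to the span of $K$ and round it by a linear map. Then shrink it by the factor $1-\delta/(2V_0)$, which makes $V$ Lipschitz and changes the minimum by at most $\delta$. Keep the best of $O(\log(1/\beta))$ runs.

### B.2 Uniform Prediction

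**Lemma 2.** *Fix a pool with $|J|\le N$ and let $B=B_t$. With probability at least $1-d^{-6}$, we have $|\widetilde\Psi_B(w)-\Psi(w)|\le\eta$ for all ternary $w$.*

*Proof.* Each summand of (3) is bounded by $4d^2\kappa$ in absolute value. By Hoeffding's inequality, all the averages are within $\eta/3$ of their means, except with probability $2\cdot3^de^{-d^6/288}$.

Next, replace $f(y)$ by $\mathbb Ef(y+\tau Z_1+\dots+\tau Z_D)$, where the $Z_\ell$ are independent copies of $Z$. This changes $F$ by at most $D\tau^2/2$. It therefore changes the bias of (3) by at most $(\kappa+1)D\tau^2/2\le\eta/3$. It remains to bound the bias for this blurred loss.

*The bias as a signed measure.* Products of measures on $\mathbb R^r$ denote convolutions. The norm $\|\cdot\|$ of a signed measure is its total variation mass, which is submultiplicative. Let $\zeta$ be the law of $\tau Z$, let $\mu_j$ be the law of $\xi_ja_j$, and let $\nu_j=\delta_{w_ja_j}-\mu_j$. A set subscript denotes the product over that set. Put $\phi_u(\xi)=3\cdot\mathbf 1\{\xi=u\}-1$. Weighting $\xi_j$ by $\phi_{w_j}$ turns $\mu_j$ into $\nu_j$.

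The estimator has no bias on linear functions. Hence, up to sign, the bias is the integral of a translate of $f$ against
$$\Gamma=\sum_{S\subseteq B,\ |S|>D}\nu_S\,\mu_{(B\cup G)\setminus S}\,\zeta^D .$$
This translate is bounded by $2d^2$ on the support of $\Gamma$. It suffices to show that $\sup_w\|\Gamma\|\le d^{-22}/6$.

Group the sets $S$ by their $(D+1)$-st largest element $j$. Summing over the part of $S$ below $j$ gives a point mass, and $\|\nu_j\|\le2$. Thus
$$\|\Gamma\|\le2\sum_{j\in B\cup G}\|\Lambda_j\|,\qquad\Lambda_j=\sum_{S\subseteq B_{>j},\ |S|=D}\nu_S\,\mu_{(B_{>j}\cup G)\setminus S}\,\zeta^D,\tag{7}$$
where $B_{>j}=\{i\in B:i>j\}$.

*Factorization.* Color $B\cup G$ uniformly at random with $D$ colors. Let $U_\ell$ be the part of $B_{>j}\cup G$ with color $\ell$, and put
$$\Lambda_{j,\ell}=\sum_{i\in B\cap U_\ell}\nu_i\,\mu_{U_\ell\setminus\{i\}}\,\zeta .$$
The product $\prod_\ell\Lambda_{j,\ell}$ consists of exactly those terms of $\Lambda_j$ in which $S$ receives all $D$ colors. Each $S$ does so with probability $D!/D^D\ge e^{-D}$. Therefore
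$$\sup_w\|\Lambda_j\|\le e^D\,\mathbb E_{\rm color}\prod_{\ell=1}^D\sup_w\|\Lambda_{j,\ell}\|.\tag{8}$$

Condition on the set $B\cup G$, on the coloring, and on which elements $i\le j$ belong to $B$. The sets $U_\ell$ are now fixed. The indicators $b_i=\mathbf 1\{i\in B\}$, for $i>j$ in $B\cup G$, are independent with a common mean $\rho\le4Lp$. The $D$ factors in (8) depend on disjoint sets of these indicators, so they are independent.

*One factor.* Let $Y=\sum_{i\in U_\ell}\xi_ia_i+\tau Z$. For a function $|\psi|\le1$ and $u\in\{-1,0,1\}$, put $\alpha_{i,u}(\psi)=\mathbb E[\psi(Y)\phi_u(\xi_i)]$. With sums over $i\in U_\ell$, $i>j$, duality gives
$$\sup_w\|\Lambda_{j,\ell}\|\le\sum_u\sup_\psi\sum_ib_i|\alpha_{i,u}(\psi)|.$$

Fix $u$. The variables $\phi_u(\xi_i)$ are orthogonal with variance $2$, so Bessel's inequality gives $\sum_i|\alpha_{i,u}(\psi)|\le\sqrt{2N}$. Let $\varepsilon_i$ be independent uniform signs and let $m_i(Y)=\mathbb E[\phi_u(\xi_i)\mid Y]$. Then
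$$\begin{aligned}\mathbb E\sup_\psi\sum_ib_i|\alpha_{i,u}(\psi)|&\le\rho\sqrt{2N}+2\,\mathbb E\sup_\psi\sum_i\varepsilon_ib_i|\alpha_{i,u}(\psi)|\\&\le\rho\sqrt{2N}+2\,\mathbb E\sup_\psi\sum_i\varepsilon_ib_i\,\alpha_{i,u}(\psi)\\&=\rho\sqrt{2N}+2\,\mathbb E\Big|\sum_i\varepsilon_ib_im_i(Y)\Big|\\&\le\rho\sqrt{2N}+2\Big(\rho\sum_i\mathbb E\,m_i(Y)^2\Big)^{1/2}.\end{aligned}$$
The first step centers and symmetrizes the $b_i$. The second is the contraction principle (Ledoux and Talagrand, 1991): applying $1$-Lipschitz maps to the coordinates cannot increase the expected supremum of a Rademacher sum.

Pinsker's inequality gives $\mathbb E\,m_i^2\le\frac92\mathrm I(\xi_i;Y)$. Since the $\xi_i$ are independent, (6) gives $\sum_i\mathrm I(\xi_i;Y)\le n$. This is where low rank enters. Using $N\le9n/p$, we obtain
$$e\cdot\mathbb E\sup_w\|\Lambda_{j,\ell}\|\le e\big(3\rho\sqrt{2N}+9\sqrt{2\rho n}\big)\le210L\sqrt{np}=n^{-\gamma/4}.$$

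By (7) and (8), $\mathbb E\sup_w\|\Gamma\|\le2Nn^{-\gamma D/4}\le2d^{-29}$. Markov's inequality gives the required bound except with probability $12d^{-7}$. ∎

### B.3 Existence of Links

**Lemma 3.** *There is a function $\Phi$ from subsets of $[d]$ to $[0,n]$ with the following property. In a trial with pool $J$, with probability at least $1-2d^{-4}$, every $i\notin J$ with*
$$\Phi(J\cup\{i\})<\Phi(J)+p/8$$
*has, in every block, inward vectors $v^\pm$ with disjoint supports such that $\|Ak^\pm\|\le2\tau$.*

*Proof.* For $I\subseteq[d]$, let $Y_I=\sum_{j\in I}b_ja_j+\tau Z$, where the $b_j$ are now independent uniform bits. Define
$$\Phi(J)=\mathbb E_I[\operatorname{ent}(Y_I)]-\operatorname{ent}(\tau Z),$$
where $I$ contains each element of $J$ independently with probability $p$. By (6), $0\le\Phi\le n$.

Let $\vartheta_I\in[0,1]$ be the total variation distance between $Y_I$ and $Y_I+a_i$. Pinsker's inequality gives
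$$\Phi(J\cup\{i\})-\Phi(J)=p\,\mathbb E_I\,\mathrm I(b_i;Y_I+b_ia_i)\ge\frac p2\,\mathbb E_I\vartheta_I^2 .$$
For $i$ as in the statement, it follows that $\mathbb E\vartheta_I<1/2$.

Given $I$, the point $Y_I-a_i$ lies in the support of $Y_I$ with probability at least $1-\vartheta_I$. So, with probability at least $1/2$ over $(I,b)$, there is $b'\in\{0,1\}^I$ with $\|a_i+A(b'-b)\|\le2\tau$. The vector $b'-b$ is inward for the signs $\sigma=2b-\mathbf 1$. The same argument applies with $-a_i$ in place of $a_i$.

Split each block uniformly at random into $2L$ parts. Each part, with its signs, has the law of $(I,2b-\mathbf 1)$. We seek $v^+$ in one of the first $L$ parts and $v^-$ in one of the last $L$ parts.

Consider the indicators of the events "$j$ lies in a given part and has a given sign". They are mutually exclusive for fixed $j$ and independent across $j$, so they are negatively associated (Dubhashi and Ranjan, 1998). A part fails when no subset of its signed columns has the required sum, which is a decreasing event in that part's indicators. By negative association, $L$ parts all fail with probability at most $2^{-L}$. A union bound over coordinates, blocks and the two signs gives $2dT2^{-L}\le2d^{-4}$. ∎

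### B.4 Verification and Optimization

In Lemmas 4–6, assume that the conclusion of Lemma 2 holds in every round of the trial.

**Lemma 4.** *Consider a link and a sign vector $w$ with $w_B=\sigma_B$.*

*(a) If the residual is at most $\varrho\le\eta'$, then $|\langle\nabla\Psi(w),k\rangle-s(k)|\le8d\sqrt{\varrho+2\eta}$ for all three directions $k$.*

*(b) If the residual exceeds $\eta'$ in direction $k$, then $|\langle\nabla\Psi(w'),k\rangle-s(k)|\ge d^{-7}$ for some $w'\in\{w,w+2k\}$.*

*Proof.* For a tested direction, put $\varphi(\lambda)=\Psi(w+\lambda k)-\Psi(w)-\lambda s(k)$. This function is convex, and $\varphi'$ is $d^2$-Lipschitz.

(a) Let $\varrho'=\varrho+2\eta$, so that $|\varphi(1)|,|\varphi(2)|\le\varrho'$. Convexity gives $\varphi'(0)\le\varrho'$. For $\lambda\in(0,1]$, convexity and smoothness give
$$-3\varrho'\le\varphi(1)+(\lambda-1)\big(\varphi(2)-\varphi(1)\big)\le\varphi(\lambda)\le\lambda\varphi'(0)+d^2\lambda^2/2.$$
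Taking $\lambda=\sqrt{\varrho'}/d$ yields $|\varphi'(0)|\le4d\sqrt{\varrho'}$. The third direction and its slope are differences of the two tested ones.

(b) We have $|\varphi(\lambda)|\ge\eta'-2\eta$ for some $\lambda\in\{1,2\}$. Since $\varphi'$ is monotone, $\max(|\varphi'(0)|,|\varphi'(2)|)\ge(\eta'-2\eta)/2\ge d^{-7}$. ∎

**Lemma 5.** *At most $52r$ rounds of a trial are interrupted.*

*Proof.* For an interrupted round $t$, let $k$ and $w'$ be as in Lemma 4(b). Define two vectors of $\mathbb R^{r+1}$,
$$g_t=\big(\mathbb E\nabla f(A(w',\xi_G)),\,1\big),\qquad m_t=\big(Ak,\ \langle c,k\rangle-s(k)\big).$$
Then $\|g_t\|^2\le d^2+1$, $\|m_t\|\le d^3$, and $|\langle g_t,m_t\rangle|\ge d^{-7}$. The link has residual at most $3\eta$ at all earlier witnesses. Lemma 4(a) therefore gives $|\langle g_j,m_t\rangle|\le d^{-8}$ for $j<t$.

Let $\Sigma_t=d^{-22}I_{r+1}+\sum_{j<t}g_jg_j^\top$. Since $t\le d$, we have $m_t^\top\Sigma_tm_t\le d^{-15}$. The Cauchy–Schwarz inequality gives $g_t^\top\Sigma_t^{-1}g_t\ge d$, so $\det\Sigma_{t+1}\ge d\det\Sigma_t$. All eigenvalues stay in $[d^{-22},d^4]$. Hence $t\le26(r+1)\le52r$. ∎

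**Lemma 6.** *If Evaluate$(y)$ does not interrupt, its output is within $N+2$ of $V(y)$.*

*Proof.* Write $\Psi_0=\Psi(\sigma,\cdot)$, and let $z$ and $x$ be as in Evaluate. Jensen's inequality gives $\mathbb E\Psi_0(x)\ge\Psi_0(z)\ge V(y)$.

Let $z'$ attain the minimum in (5). Since $P(z'-z)=0$, we have $z'-z=\sum_i(z_i'-z_i)k_i^+$. At every $x$ in the support, Lemma 4(a) and the optimality of $z$ give
$$\langle\nabla\Psi_0(x),z'-z\rangle\ge\sum_is_i^+(z_i'-z_i)-2d\cdot12d^{-2}\ge-1.$$
Since $x$ has mean $z$ and uncorrelated coordinates,
$$\mathbb E\langle\nabla\Psi_0(x),x-z\rangle=\mathbb E\langle\nabla\Psi_0(x)-\nabla\Psi_0(z),x-z\rangle\le\mathbb E\|A(x-z)\|^2\le N.$$
Averaging the tangent inequality $\Psi_0(z')\ge\Psi_0(x)+\langle\nabla\Psi_0(x),z'-x\rangle$ yields $V(y)\ge\mathbb E\Psi_0(x)-N-1$. The prediction error adds at most $\eta$. ∎

**Lemma 7.** *Suppose that the point $w$ in step 4 minimizes $F$ within $\Delta$ among points of the cube that agree with $w$ on $J$. Then the output $w'$ satisfies $F(w')\le F^*+2\Delta+6N^2$.*

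*Proof.* Let $z^\circ$ be a minimizer of the restricted problem, let $g=\nabla F(z^\circ)$, and let $z^*$ minimize $F$ on the cube. The optimality condition on $R$ gives
$$\langle g,w-z^\circ\rangle\ge0,\qquad F^*\ge F(z^\circ)+\langle g_J,z^*_J-w_J\rangle.$$
Since $f$ is convex and $1$-smooth,
$$\tfrac12\|\nabla f(Aw)-\nabla f(Az^\circ)\|^2\le F(w)-F(z^\circ)-\langle g,w-z^\circ\rangle\le\Delta.$$
Thus $|\hat g_j-g_j|\le\frac12+\sqrt{2\Delta}$. The vector $w'_J$ minimizes $\langle\hat g,\cdot\rangle$ over $[-1,1]^J$, and $\|A(w'-w)\|\le2N$. Hence
$$F(w')\le F(w)+\langle\hat g,z_J^*-w_J\rangle+N+2N^2\le F^*+\Delta+2N\sqrt{2\Delta}+2N+2N^2 .$$
Finally, $2N\sqrt{2\Delta}\le\Delta+2N^2$. ∎

### B.5 Proof of Theorem 1

In each round, define $\widetilde V(y)$ to be the output of Evaluate$(y)$ if it does not interrupt, and $V(y)$ otherwise. This function is fixed before the algorithm of Lemma 1 starts. Whenever the conclusion of Lemma 2 holds, Lemma 6 shows that it is within $N+2$ of $V$. The actual run agrees with the run on $\widetilde V$ until it is interrupted.

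There are at most $N+1\le d$ trials, each with fresh randomness and at most $d$ rounds. So, with probability at least $1-1/d$, the conclusions of Lemmas 1–3 hold throughout. Assume that they do.

*The pool stays small.* Suppose that $\|Ak^\pm\|\le2\tau$, and take $s^\pm=\langle c,k^\pm\rangle$. Since $f$ is $d$-Lipschitz on the ball of radius $d$, this link has residual at most $8d\tau+2\eta\le3\eta$ at every witness. By Lemma 3, every coordinate added to the pool therefore raises $\Phi$ by at least $p/8$. It follows that $|J|\le8n/p\le N$ at all times.

*The output is accurate.* By Lemma 5, no trial runs out of rounds, so the algorithm reaches step 4. Lemmas 1, 2 and 6 give
$$\Psi(\sigma,\hat x)\le\min_{z\in[-1,1]^R}\Psi(\sigma,z)+O(N^2).$$
Convexity and smoothness give $0\le\Psi(\sigma,z)-F(\sigma,0_G,z)\le N/3$ for all $z$. Lemma 7 applies with $\Delta=O(N^2)$, and the excess loss is $O(N^2)$.

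*Queries.* The algorithm handles $d^{O(1)}$ witnesses and support points. At each, the residuals of all possible links involve at most $2d+1$ settings of the coordinates outside $B\cup G$. Each setting costs $M$ ternary queries. The total is $d^{O(1)}M=d^{O(1/\gamma)}$. ∎

## Appendix C. Proof of Theorem 2

Let $d=m^{\lceil10/\epsilon\rceil}$ and $r=m+1$, and let $q\in[16md,32md]$ be prime. Put $\ell=\lfloor q/(\sqrt d\log d)\rfloor$. Suppose that an algorithm as in the theorem exists. We use it to contradict Assumption 2.

*The distinguisher.* Given samples $(u_i,b_i)$, draw $s$ uniformly from $\{\pm1\}^d$. Form the matrix $U$ with columns
$$q^{-1}\big(u_i,\ (b_i+\ell s_i)\bmod q\big)\in[0,1)^r .$$
Let $A=U/\sqrt r$, $H=A^\top A$ and $h=1$. Run the algorithm on input $H$, answering each query $x$ by $\frac14\|Ax\|^2$. Accept if either of the following holds:

1. Some query or the output satisfies $|\langle s,x\rangle|>\sqrt d\log d/8$.
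2. The linear program $\max\{\langle s,z\rangle:Uz=0,\ \|z\|_\infty\le1\}$ has value below $d/4$.

*Uniform samples.* Here $U$ is independent of $s$, and so is the whole run. By Hoeffding's inequality, event 1 has probability at most $\mathrm{poly}(d)\,e^{-\log^2d/128}=o(1)$.

By duality, the value in event 2 is the $\ell_1$ distance from $s$ to the row space of $U$. If it is below $d/4$, then $s$ is within Hamming distance $d/4$ of the sign pattern of a vector in that space, where $\operatorname{sign}(0)=1$. Sauer's lemma allows at most $(d+1)^r$ such patterns. Event 2 thus has probability at most $(d+1)^re^{-d/8}=o(1)$.

*LWE samples.* With probability $1-o(1)$, all entries of $\theta_0$ and all errors $\beta_i$ are at most $m$ in absolute value. Put $\theta=(-\theta_0,1)$ and $t_i=(\beta_i+\ell s_i)/q$. Then $\|\theta\|^2\le r^3$, and
$$\langle\theta,Ux\rangle\equiv\langle t,x\rangle\pmod1\qquad\text{for all }x\in\mathbb Z^d.\tag{9}$$

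Fix a smooth $1$-periodic function $\omega$ with $\omega(v)=v$ for $|v|\le1/4$. Let $\alpha=1/(2r^4\|\omega''\|_\infty)$, and define
$$F(x)=\tfrac14\|Ax\|^2+\alpha\,\omega(\langle\theta,Ux\rangle)-\alpha\langle t,x\rangle .$$
Its Hessian is $A^\top(\frac12I+\alpha r\omega''\theta\theta^\top)A$, which lies between $0$ and $H$. So $F$ satisfies Assumption 1, and $r\le d^\epsilon$.

If $x$ is ternary and $|\langle s,x\rangle|\le\sqrt d\log d/8$, then $|\langle t,x\rangle|\le\frac1{16}+\frac18$. By (9),
$$F(x)=\tfrac14\|Ax\|^2\ge0.\tag{10}$$

Suppose that event 2 fails, and let $z$ solve the linear program. Since $r\le2d^{\epsilon/10}$, for large $m$ we have
$$F^*\le F(z)=-\alpha\langle t,z\rangle\le-\alpha\Big(\frac{\sqrt d}{8\log d}-\frac1{16}\Big)<-d^{1/2-\epsilon}.$$
When run on the true loss $F$, the algorithm therefore outputs a point of negative loss with probability at least $2/3$. By (10), such a run contains a point as in event 1. Up to and including the choice of the first such point, the true run and the simulated run agree. Hence the distinguisher accepts with probability at least $2/3-o(1)$, a contradiction. ∎

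## Appendix D. Proof of Proposition 1

Normalize as in Appendix B.1. We use the following form of Beck–Fiala rounding for $z\in[-1,1]^d$. While more than $r$ coordinates are non-integer, choose a nonzero vector of $\ker A$ supported on them. Take a mean-zero step along it that stops when another coordinate becomes an integer. Round the last $r$ or fewer coordinates independently and without bias. The resulting ternary vector $x$ satisfies
$$\mathbb Ex=z,\qquad\mathbb E\|A(x-z)\|^2\le r/4,\qquad F(z)\le\mathbb EF(x)\le F(z)+r/8.\tag{11}$$

(a) Run projected online gradient descent on $z_t$, using the gradient at a rounding $x_t$ of $z_t$. For a minimizer $z^*$, convexity and (11) give
$$\mathbb EF(x_t)-F^*\le\mathbb E\langle\nabla F(x_t),z_t-z^*\rangle+\mathbb E\langle\nabla F(x_t)-\nabla F(z_t),x_t-z_t\rangle.$$
The last term is at most $r/4$. The cube has diameter $2\sqrt d$ and the gradients have norm at most $4d^{3/2}$, so the average regret after $64d^4$ steps is at most $1$. Return a uniformly random $x_t$.

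(b) We may assume that $d$ is large. By (11), averaging polynomially many roundings evaluates $F$ at any real point of the cube within $\delta_0=r/8+1$, with exponentially small failure probability.

Let $\Pi$ be the orthogonal projector onto $\ker A$, and let $\lambda=4\sqrt{\log d}$. Draw $d^3$ uniform sign vectors $g$. With probability $1-o(1)$, all the points $\Pi g/\lambda$ lie in the cube, and the empirical mean of $gg^\top$ is at least $I/2$. Since $\lambda F(\Pi g/\lambda)=\langle\Pi c,g\rangle$, least squares gives an estimate with $\|\hat c-\Pi c\|\le\sqrt2\,\lambda\delta_0$.

On a fiber $\{z\in[-1,1]^d:Az=y\}$, the loss is $\langle\Pi c,z\rangle$ plus a constant. Minimizing $\langle\hat c,z\rangle$ on the fiber therefore minimizes $F$ there within $2\sqrt{2d}\,\lambda\delta_0$. This evaluates the convex function $y\mapsto\min\{F(z):z\in[-1,1]^d,\ Az=y\}$ within $O(r\sqrt{d\log d})$.

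Lemma 1, in dimension $r$, now yields a real point with excess loss $O(r^2\sqrt{d\log d})$. Round it by (11) and apply Markov's inequality to the excess loss. ∎
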